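# A Short Convergence Proof for an Extrapolated Algorithm for the Multiple-Set Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiple-set split feasibility problem (MSSFP) asks for a point that lies in finitely many closed convex sets and whose image under a matrix lies in finitely many others. Dang and Gao (2012) proved that, in Euclidean space, their extrapolated projection algorithm converges to a solution whenever one exists and the relaxation parameter lies in $(0,2)$. We give a short, self-contained proof of this theorem. One inequality, valid at every iteration, shows both that the distances to the solutions do not increase and that the residuals tend to zero. The proof needs no case distinction, no differentiability or continuity property of the proximity function or the projections, and no fixed point theory.

## 1. Introduction

Let $C_1,\dots,C_t\subset\mathbb R^N$ and $Q_1,\dots,Q_r\subset\mathbb R^M$ be nonempty closed convex sets, where $t,r\ge1$, and let $A$ be a real $M\times N$ matrix. The multiple-set split feasibility problem (MSSFP) asks for a point $x$ with

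$$x\in\bigcap_{i=1}^tC_i,\qquad Ax\in\bigcap_{j=1}^rQ_j. \tag{1.1}$$

The case $t=r=1$ goes back to Censor and Elfving [1], and Byrne [2] devised the CQ algorithm for it. Censor et al. [3] posed the general problem and studied the iteration

$$x^{k+1}=x^k-\frac sL\Bigg(\sum_{i=1}^t\alpha_i\big(x^k-P_{C_i}(x^k)\big)+\sum_{j=1}^r\beta_jA^T\big(Ax^k-P_{Q_j}(Ax^k)\big)\Bigg). \tag{1.2}$$

Here $P_S(y)$ is the point of $S$ nearest to $y$, the weights $\alpha_i,\beta_j$ are positive with total sum $1$, $0<s<2$, and $L=\sum_i\alpha_i+\rho(A^TA)\sum_j\beta_j$, where $\rho$ denotes the spectral radius.

Following the extrapolation idea of Pierra [4], Dang and Gao [5] replaced $1/L$ by $\max\{1/L,\lambda_k\}$, with $\lambda_k$ computed from the current residuals. They proved convergence to a solution when (1.1) is solvable. Their proof distinguishes two cases according to which number attains the maximum. The first relies on inverse strong monotonicity of a gradient and on the convergence proofs in [2, 3]. The second requires a uniform bound on the gradients and a comparison of two cluster points.

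Steps like $\lambda_k$ go back to Polyak [6]. López et al. [7] used them for the two-set problem, and Zhao and Yang [8] for the MSSFP. The closest analysis to ours is that of Cegielski [9]; see also [10]. For a single constraint, he observes that the extrapolated step is never shorter than the fixed one. He then identifies the fixed points of the extrapolated operator and proves that it is strongly quasi-nonexpansive, is asymptotically regular and satisfies the demiclosedness principle [9, Theorem 8]. Together with a product space reformulation and a convergence theorem of Opial type, this gives another proof of the theorem of Dang and Gao.

In this paper, we prove that theorem directly from the definition of a nearest point. The two estimates we start from are weighted versions of estimates in [9], and the concluding use of monotone distances is the classical Fejér argument [11, 12]. We claim neither as new. The simplification is in how they are joined. We bound the decrease of the squared distance from below by a *fixed multiple of the squared residual*. The passage in [9] from residuals to step lengths and back is then unnecessary, as is the gradient bound in [5]. Closedness of the sets is enough to identify a cluster point as a solution, so no operator theory is needed.

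Section 2 sets up the notation and proves the one fact about projections that we use. Section 3 states the algorithm and proves its convergence. Section 4 works out two examples.

## 2. Preliminaries

We list the constraints of (1.1) together as

$$A_\ell x\in S_\ell,\qquad \ell=1,\dots,t+r,$$

and give the $\ell$th constraint a weight $w_\ell$. The triple $(A_\ell,S_\ell,w_\ell)$ is $(I,C_i,\alpha_i)$ for $\ell=i\le t$ and $(A,Q_j,\beta_j)$ for $\ell=t+j$. Vector norms are Euclidean, and matrix norms are the induced ones. Since $\|A^T\|^2=\|A\|^2=\rho(A^TA)$, we have

$$L=\sum_\ell w_\ell\|A_\ell\|^2>0. \tag{2.1}$$

For an iterate $x^k$, write

$$u_\ell^k=A_\ell x^k-P_{S_\ell}(A_\ell x^k),\qquad q_k=\sum_\ell w_\ell\|u_\ell^k\|^2,\qquad g^k=\sum_\ell w_\ell A_\ell^Tu_\ell^k. \tag{2.2}$$

Thus $u_\ell^k$ is the residual of the $\ell$th constraint, $q_k$ is twice the value $p(x^k)$ of the proximity function of [3], and $g^k$ is the vector in the large parentheses of (1.2).

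The following lemma is standard. We include its proof to keep the argument self-contained.

**Lemma 2.1.** *Let $S$ be a nonempty closed convex set in a Euclidean space, let $y$ be any point, and let $u=y-P_S(y)$. Then $\langle u,y-v\rangle\ge\|u\|^2$ for every $v\in S$.*

*Proof.* For $0<\theta\le1$, the point $P_S(y)+\theta(v-P_S(y))$ lies in $S$, so $\|u+\theta(P_S(y)-v)\|^2\ge\|u\|^2$. Expanding, dividing by $\theta$ and letting $\theta\to0$ gives $\langle u,P_S(y)-v\rangle\ge0$. Now add $\|u\|^2$ to both sides. $\square$

## 3. The Extrapolated Algorithm and Its Convergence

In the notation (2.2), the method of Dang and Gao reads as follows.

**Algorithm 3.1** (see [5]). Choose any $x^0\in\mathbb R^N$ and $s\in(0,2)$. For $k\ge0$, set

$$x^{k+1}=x^k-sh_kg^k,\qquad h_k=\max\Big\{\frac1L,\lambda_k\Big\},\qquad \lambda_k=\frac{q_k}{\|g^k\|^2}. \tag{3.1}$$

When $g^k=0$, the quotient is undefined and we put $\lambda_k=1/L$. Any other value would also give $x^{k+1}=x^k$.

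**Theorem 3.2** (Dang and Gao [5]). *If (1.1) has a solution, then every sequence $\{x^k\}$ generated by Algorithm 3.1 converges to a solution of (1.1).*

*Proof.* Let $z$ be any solution.

*Step 1. The basic inequality.* Lemma 2.1 with $v=A_\ell z$ gives

$$\langle g^k,x^k-z\rangle=\sum_\ell w_\ell\langle u_\ell^k,A_\ell x^k-A_\ell z\rangle\ge q_k. \tag{3.2}$$

The triangle and Cauchy–Schwarz inequalities, together with (2.1), give

$$\|g^k\|^2\le\Big(\sum_\ell w_\ell\|A_\ell\|\,\|u_\ell^k\|\Big)^2\le Lq_k. \tag{3.3}$$

By (3.3) and the definition of $\lambda_k$, we have $h_k\|g^k\|^2\le q_k$. Since also $h_k\ge1/L$,

$$\|x^k-z\|^2-\|x^{k+1}-z\|^2=sh_k\Big(2\langle g^k,x^k-z\rangle-sh_k\|g^k\|^2\Big)\ge\frac{s(2-s)}{L}\,q_k. \tag{3.4}$$

*Step 2. Convergence.* By (3.4), the numbers $\|x^k-z\|^2$ are nonincreasing, so they converge and their successive differences tend to $0$. Hence $q_k\to0$, that is, $u_\ell^k\to0$ for every $\ell$. The sequence $\{x^k\}$ is bounded, so some subsequence $\{x^{k_n}\}$ converges to a point $x^*$. The points $A_\ell x^{k_n}-u_\ell^{k_n}$ lie in the closed set $S_\ell$ and tend to $A_\ell x^*$, so $x^*$ is a solution. We may therefore take $z=x^*$ in (3.4). Then $\|x^k-x^*\|$ is nonincreasing and tends to $0$ along a subsequence, so $x^k\to x^*$. $\square$

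We close the section with three comments on the step size, assuming throughout that (1.1) has a solution $z$. None of them is needed for the proof.

**Remark 3.3.** By (3.3), $\lambda_k\ge1/L$ for every $k$. The case $1/L>\lambda_k$, which is treated separately in [5], therefore never occurs, and the algorithm can be run without knowing $L$. By (3.2), $g^k$ vanishes only when $x^k$ is already a solution.

**Remark 3.4.** The proof uses only the two properties $h_k\ge1/L$ and $h_k\|g^k\|^2\le q_k$. It thus applies unchanged to any choice $h_k\in[1/L,\lambda_k]$, including the fixed step of (1.2). For every such choice, summing (3.4) gives

$$\sum_{k=0}^\infty p(x^k)\le\frac{L\|x^0-z\|^2}{2s(2-s)}. \tag{3.5}$$

**Remark 3.5.** Off the solution set, the convex function $f=\sqrt{2p}$ has gradient $\nabla f(x^k)=g^k/\sqrt{q_k}$. In view of Remark 3.3, the iteration (3.1) is then

$$x^{k+1}=x^k-s\,\frac{f(x^k)}{\|\nabla f(x^k)\|^2}\,\nabla f(x^k).$$

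This is Polyak's method [6] applied to $f$. See [13] for subgradient projections associated with distance functions and their powers. Deriving Theorem 3.2 this way requires (3.3), the convexity and differentiation of $f$, and Polyak's convergence proof. The proof above needs only the first of these.

## 4. Numerical Examples

Both examples are computed exactly by hand.

**Example 4.1.** Take $N=M=t=r=1$, $C_1=Q_1=\{0\}$ and $A=(a)$. Then $L=\alpha_1+\beta_1a^2$, $g^k=Lx^k$ and $q_k=L(x^k)^2$. Hence $\lambda_k=1/L$ and $x^{k+1}=(1-s)x^k$. Equality holds in (3.2)–(3.5), so their constants cannot be improved. For $x^0\ne0$, the iterates converge to the solution $0$ exactly when $0<s<2$.

**Example 4.2.** Take the data of [5, Example 4.3]. The five sets $C_i\subset\mathbb R^5$ are given by $x_i+x_{i+1}\le1/4$, with $x_6=x_1$, and $Q_1=\{y\in\mathbb R^4: y\le(1,1,1,1)\}$. The first row of $A$ has all entries $100$, and the other rows are zero. All six weights equal $1/6$, so $L=50005/6$.

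Let $s=1$ and $x^0=(1,-1,1,-3,1)$. Only the constraint $C_5$ is violated, with residual $u_5^0=\frac78(1,0,0,0,1)$. Hence $\lambda_0=6=50005/L$, and Algorithm 3.1 reaches the solution

$$x^1=\big(\tfrac18,-1,1,-3,\tfrac18\big)$$

in one step. Under (1.2), the other constraints remain satisfied and $u_5^k=(1-1/50005)^ku_5^0$. The two methods behave very differently here, although the same inequality (3.4) proves that both converge.
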